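# Decentralized Policy-Profile Mixtures and Behavioral Coordination Policies: Equivalence on Borel Spaces and the Optimal Memory Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team can randomize jointly by drawing a decentralized policy-profile at the start, or by following a coordinator who draws prescriptions one step at a time. Khan and Subramanian showed that the two methods give the same occupation measures when observations and actions are finite. We strengthen their theorem in two ways. *i)* The equivalence holds for arbitrary standard Borel observation and action spaces, with no continuity, compactness or domination assumption. One behavioral coordination policy reproduces the entire trajectory law of a given mixture under every transition-law. *ii)* With $q$ joint-actions, at least two agents who have a choice of action, and a coordinator limited to $m$ memory states, the worst-case total variation error at time $t\ge2$ has order $\min\{1,\sqrt{q^t/m}\}$. For discount-factor $\alpha$, the number of states needed to approximate every occupation measure within $\varepsilon$ therefore has order $\varepsilon^{-2}$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ or $\varepsilon^{-\log q/\log(1/\alpha)}$, according as $\alpha^2q$ is below, equal to or above one.

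## I. Introduction

The common information approach [2] turns a decentralized control problem into the problem of a single coordinator. She sees what all agents know, and issues prescriptions that map private histories to actions. In constrained problems randomization can improve performance, so one must ask whether this reduction respects randomized policies. Khan and Subramanian [1, Theorem 5 and Proposition 3] showed that it does for finite observations and actions: joint mixtures of policy-profiles and behavioral coordination policies induce the same occupation measures.

On general spaces, Yüksel and Saldi [3] represent the strategic measures of randomized team policies as mixtures. Centralized reductions are known for static teams with dominated, total-variation continuous observation kernels [4], and for particular sharing patterns [5]. Kuhn's theorem [6] was extended to standard Borel actions by Aumann [7]. That extension does not directly cover the coordinator, because her actions are functions, and no $\sigma$-algebra on all Borel maps $[0,1]\to\{0,1\}$ makes evaluation jointly measurable [8]. One can give prescriptions labels, but a coordinator who remembers labels can store her random seed in them, which makes the equivalence vacuous.

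The coordinator of [1] also remembers all her past prescriptions, so her memory grows with the observation alphabets and with time. Finite correlation devices are used in decentralized POMDPs [9], and finite shared randomness has been studied for local hidden variable models [10]. To our knowledge, the memory needed to approximate the equivalence of [1] has not been determined.

Our contributions are as follows.

*i)* Section IV proves the equivalence for standard Borel observations and actions (Theorem 1). The coordinator retains only the common history and countably many *values* of each past prescription. Her policy does not depend on the model. It is universally measurable, and we show that this cannot always be improved to Borel.

*ii)* Section V determines the error of the best $m$-state coordinator up to a factor depending only on $q$ (Theorem 2). The upper bound is independent of the observation spaces. The lower bound holds in the finite setting of [1], at all times $t\ge 2$ simultaneously.

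## II. System Model and Preliminaries

### A. System Model

- **Spaces.** There are $N$ agents. The common observation space $\mathcal O^0$, the private observation spaces $\mathcal O^n$ and the action spaces $\mathcal A^n$, $n\in[N]$, are nonempty standard Borel spaces. Their products are $\mathcal O$ and $\mathcal A$. We write $M_1(E)$ for the probability measures on $E$.

- **Model.** A model $\mathcal J$ consists of a measurable state space $\mathcal S$, a law for $(S_1,O_1)$, and a kernel that generates $(S_{t+1},O_{t+1})$ from $(S_t,A_t)$.

- **Histories.** The common history is $C_t=O^0_{1:t}\in\mathcal C_t$. The private history of agent $n$ is $Y^n_t=(O^n_{1:t},A^n_{1:t-1})\in\mathcal Y_t^n$. Put $Y_t=Y_t^{1:N}\in\mathcal Y_t$ and $H_t=(C_t,Y_t)$.

### B. Occupation Measures

Each mechanism $\pi$ considered below induces a *trajectory law* of $(S_t,O_t,A_t)_{t\ge1}$. Let $T\in\mathbb N\cup\{\infty\}$ and $\alpha\in(0,1]$, with $(T,\alpha)\ne(\infty,1)$. The occupation measure of $\pi$ is
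$$\mathbf p_T^{(\alpha)}(\pi)=\sum_{t\le T}\alpha^{t-1}\,\mathrm{Law}^\pi(H_t,A_t),$$
a measure on the disjoint union of the history-action spaces. Equal trajectory laws give equal occupation measures and equal long-term costs.

Let $\Delta_t(\pi,\pi')\in[0,1]$ be the total variation distance between the two laws of $(H_t,A_t)$. It is nondecreasing in $t$. The total variation distance between the occupation measures is
$$\mathrm{dist}(\pi,\pi')=\sum_{t\le T}\alpha^{t-1}\Delta_t(\pi,\pi').$$

### C. Preliminaries

We use the following standard facts. In (F1)–(F4), all spaces are standard Borel; see [11] for (F1) and [12, Chapter 7] for (F2)–(F4). For (F5) and (F6), see [13, Chapters 7 and 8].

- **(F1)** A Borel kernel can be sampled by a Borel function of its argument and an independent uniform variable.
- **(F2)** Integration of a bounded Borel function against a Borel kernel gives a Borel function. If the law of $(\omega,Z)$ is a Borel function of $\theta$, some Borel kernel $K(d\omega\mid\theta,z)$ is, for every $\theta$, a conditional law of $\omega$ given $Z$.
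- **(F3)** (Jankov–von Neumann.) The projection on $\Theta$ of a Borel set $D\subseteq\Theta\times\mathcal Y$ is universally measurable. On it there is a universally measurable map $f$ with $(\theta,f(\theta))\in D$.
- **(F4)** Universally measurable maps are closed under composition. Under any given probability measure, each agrees almost everywhere with a Borel map.
- **(F5)** (Sudakov.) If $\mathcal K\subset\mathbb R^d$ is bounded and needs $\mathcal N$ Euclidean balls of radius $r$ to be covered, then $r\sqrt{\log \mathcal N}\le C_0\,\mathbb E\sup_{z\in \mathcal K}\langle G,z\rangle$. Here $G$ is standard Gaussian and $C_0$ is an absolute constant.
- **(F6)** (Sauer–Shelah.) A family of subsets of $[d]$ with VC dimension at most $\delta d$, where $0<\delta\le1$, has at most $(e/\delta)^{\delta d}$ members.

*Roadmap.* Section III proves two lemmas on mixtures. The first is used for the exact equivalence in Section IV. The second gives the upper bound in Section V.

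## III. Decentralized Policy-Profiles and Their Mixtures

### A. System Model

We describe a mixture through a random seed, as in [7].

**Definition 1.** A *joint mixture of pure policy-profiles* consists of a standard Borel probability space $(\Omega,\lambda)$ and Borel maps $u^n_t:\Omega\times\mathcal C_t\times\mathcal Y^n_t\to\mathcal A^n$. A seed $\omega\sim\lambda$ is drawn independently of the system's randomness, and $A_t^n=u_t^n(\omega,C_t,Y_t^n)$. We write $A_t=u_t(\omega,C_t,Y_t)$.

In a *joint mixture of behavioral policy-profiles*, $u_t^n$ takes values in $M_1(\mathcal A^n)$ and the agents sample independently. The two classes are denoted by $M_1(\mathcal U_{\rm pure})$ and $M_1(\mathcal U)$.

For countable observations and finite actions these are the classes of [1]. In one direction, take $\Omega$ to be the compact metric space of profiles. In the other, push $\lambda$ forward to that space.

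### B. Structural Results

The first lemma is the usual randomization argument; compare [3].

**Lemma 1.** *Every member of $M_1(\mathcal U)$ has the same trajectory law, in every model, as some member of $M_1(\mathcal U_{\rm pure})$.*

*Proof.* Append to the seed one independent uniform variable for each agent and time, and apply (F1). ∎

The second uses empirical sampling, as in the arguments of Maurey [14] and Newman [15].

**Lemma 2.** *Let $q=|\mathcal A|<\infty$. Fix a model and $\mu\in M_1(\mathcal U_{\rm pure})$. Let $\hat\mu$ be the uniform mixture over $m$ seeds sampled independently from $\lambda$. Then $\mathbb E\,\Delta_t(\mu,\hat\mu)\le\frac12\sqrt{q^t/m}$ for every $t$.*

*Proof.* For $a\in\mathcal A^t$, let $Q_a$ be the law of $O_{1:t}$ when $a$ is played in open loop. The measure $Q(do\times\{a\})=Q_a(do)$ has mass $q^t$.

Let $f_\omega(o,a)$ be the indicator that the profile with seed $\omega$ selects $a_s$ at every time $s\le t$ along $(o,a)$. Under this profile, $(O_{1:t},A_{1:t})$ has density $f_\omega$ with respect to $Q$. Under $\mu$ it has density $f=\int f_\omega\,\lambda(d\omega)$.

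At each point, the average of $m$ sampled indicators has mean $f$ and variance at most $f/m$. Since $\int f\,dQ=1$, Cauchy–Schwarz gives
$$\mathbb E\,\Delta_t(\mu,\hat\mu)\le\tfrac12\int\sqrt{f/m}\,dQ\le\tfrac12\sqrt{q^t/m}.\qquad∎$$

## IV. Coordination Policies on Borel Spaces

### A. System Model

Prescriptions are issued through labels, but the coordinator may not remember the labels. She records the values of each prescription on a sequence of *test histories*, chosen before that prescription is drawn. Her record at time $t$ is
$$X_t=(C_t,Z_{1:t-1})\in\mathcal X_t:=\mathcal C_t\times(\mathcal A^{\mathbb N})^{t-1}.$$

**Definition 2.** A *behavioral coordination policy* specifies, for each $t$:

- a standard Borel label space $E_t$ and Borel maps $g_t^n:E_t\times\mathcal Y_t^n\to\mathcal A^n$;
- universally measurable maps $v_t:\mathcal X_t\to M_1(E_t)$ and $\eta_t:\mathcal X_t\to\mathcal Y_t^{\mathbb N}$.

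The coordinator draws $L_t\sim v_t(X_t)$ with fresh randomness and issues $\Gamma_t=(g^n_t(L_t,\cdot))_{n\in[N]}$. Then
$$A_t=\Gamma_t(Y_t),\qquad Z_t=\big(\Gamma_t(\eta_{t,k}(X_t))\big)_{k\in\mathbb N}.$$

The policy is *Borel* if all $v_t,\eta_t$ are Borel, and *pure* if all $v_t(x)$ are point masses. In a *mixture* of coordination policies, $v_t$ and $\eta_t$ take an independent initial seed as a further argument. We denote the policies by $\mathcal V$, their mixtures by $M_1(\mathcal V)$, and the mixtures of pure policies by $M_1(\mathcal V_{\rm pure})$.

To define the trajectory law in a given model, replace $(v_t,\eta_t)$, successively in $t$, by Borel maps that agree with them almost everywhere under the law of their argument. The Ionescu-Tulcea theorem then gives a law, which does not depend on these choices. In particular, in any one model, each policy or mixture has a Borel version with the same law.

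**Remark 1.** By induction, $X_t$ is a function of $(C_t,\Gamma_{1:t-1})$. Thus the conditional law of the next prescription depends only on the common history and on the past prescriptions *as functions*. For finite observations and actions, Definition 2 therefore yields a policy in the sense of [1]. Conversely, each policy of [1] is obtained by using the prescriptions themselves as labels and letting $\eta_t$ enumerate $\mathcal Y_t$.

### B. Structural Results

**Theorem 1.** *Let the observation and action spaces be standard Borel.*

*(A) In every model, the classes*
$$M_1(\mathcal U_{\rm pure}),\quad M_1(\mathcal U),\quad\mathcal V,\quad M_1(\mathcal V_{\rm pure}),\quad M_1(\mathcal V)$$
*induce the same set of trajectory laws, and hence the same occupation measures.*

*(B) For each $\mu\in M_1(\mathcal U_{\rm pure})$, there is one $v\in\mathcal V$ with the same trajectory law as $\mu$ in every model. All its prescriptions have the form $u_t(\omega,c,\cdot)$.*

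*(C) The policy in (B) can be taken Borel if $\mathcal O^0$ is countable. This can fail for $\mathcal O^0=[0,1]$, even with two agents and binary actions.*

*Proof.* Part (B) is Lemma 4 below, and (C) is Lemma 6. For (A), Lemmas 4 and 5 give the following inclusions between the induced sets of laws:
$$M_1(\mathcal U_{\rm pure})\subseteq\mathcal V\subseteq M_1(\mathcal V)\subseteq M_1(\mathcal U_{\rm pure}).$$
A mixture of pure profiles is also a mixture of pure coordination policies, with labels $L_t=(\omega,C_t)$ and $g_t=u_t$. Together with $M_1(\mathcal V_{\rm pure})\subseteq M_1(\mathcal V)$ and Lemma 1, this proves (A). ∎

The next lemma selects the test histories. It adapts the countable determining sets used for separable processes [16], with measurable dependence on the law.

**Lemma 3.** *Let $u:\Omega\times\mathcal C\times\mathcal Y\to\mathcal A$ be a Borel map of nonempty standard Borel spaces. There is a universally measurable $\bar\eta:M_1(\Omega)\times\mathcal C\to\mathcal Y^{\mathbb N}$ with the following property. For every $(\kappa,c,y)$, the variable $u(\cdot,c,y)$ is $\kappa$-almost surely a Borel function of*
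$$\big(u(\cdot,c,\bar\eta_k(\kappa,c))\big)_{k\in\mathbb N}.$$

*Proof.* Identify $\Omega$ and $\mathcal A$ with Borel subsets of $[0,1]$. By (F2), the map
$$\Phi(\kappa,c,y)=\left(\int u(\omega,c,y)^2\,\kappa(d\omega),\ \Big(\int\omega^ju(\omega,c,y)\,\kappa(d\omega)\Big)_{j\ge0}\right)\in[0,1]^{\mathbb N}$$
is Borel. Let $(D_k)$ be a countable base of $[0,1]^{\mathbb N}$. By (F3), choose universally measurable maps $\bar\eta_k$ such that $\Phi(\kappa,c,\bar\eta_k(\kappa,c))\in D_k$ whenever $\Phi(\kappa,c,\mathcal Y)$ meets $D_k$. Elsewhere, let $\bar\eta_k$ be a fixed point of $\mathcal Y$.

Fix $(\kappa,c,y)$. There are test points $y_i=\bar\eta_{k_i}(\kappa,c)$ with $\Phi(\kappa,c,y_i)\to\Phi(\kappa,c,y)$. Polynomials are dense in $L^2(\kappa)$ and $u$ is bounded, so $u(\cdot,c,y_i)\to u(\cdot,c,y)$ weakly in $L^2(\kappa)$. The norms also converge, so the convergence is strong. A subsequence converges almost surely, and its limit superior is the required function. ∎

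**Lemma 4.** *Theorem 1(B) holds.*

*Proof.* The coordinator will redraw the seed at every step from its conditional law given her record.

Let $\bar\eta_t$ be given by Lemma 3 for $u_t$. For $\mathbf y\in\mathcal Y_t^{\mathbb N}$, put $\zeta_t(\omega,c,\mathbf y)=(u_t(\omega,c,y_k))_k$. By (F2), there is a Borel kernel $K_t(\cdot\mid\kappa,c,\mathbf y,z)$ that gives the conditional law of $\omega\sim\kappa$ given $\zeta_t(\omega,c,\mathbf y)=z$.

For a record $x\in\mathcal X_t$ with common history $c$, define recursively
$$\kappa_1(x)=\lambda,\qquad\eta_t(x)=\bar\eta_t(\kappa_t(x),c),\qquad\kappa_{t+1}(x,z,o^0)=K_t(\cdot\mid\kappa_t(x),c,\eta_t(x),z).$$
These maps are universally measurable by (F4). Take
$$E_t=\Omega\times\mathcal C_t,\qquad g_t=u_t,\qquad v_t(x)=\kappa_t(x)\otimes\delta_c.$$
This defines $v$ without reference to a model.

Now fix a model. In the system driven by $\mu$, introduce records by setting $Z_t=\zeta_t(\omega,C_t,\eta_t(X_t))$, using Borel versions where needed. Let $\mathcal F_t=\sigma(S_{1:t},H_t,X_t)$. We prove by induction that
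$$\mathrm{Law}^\mu(\omega\mid\mathcal F_t)=\kappa_t(X_t).\tag{1}$$

*Base case.* The seed is independent of $(S_1,O_1)$.

*Induction step.* Fix values $(x,y)$ of $(X_t,Y_t)$. Abbreviate $\kappa=\kappa_t(x)$, $\zeta(\omega)=\zeta_t(\omega,c,\eta_t(x))$ and $a(\omega)=u_t(\omega,c,y)$. By Lemma 3, $a$ is $\kappa$-almost surely a function of $\zeta$. Hence, for bounded Borel $\varphi$ and $\psi$,
$$\int\varphi\,\psi(\zeta,a)\,d\kappa=\int K_t(\varphi\mid\kappa,c,\eta_t(x),\zeta)\,\psi(\zeta,a)\,d\kappa.$$
This identity holds for *every* $(x,y)$. Together with (1), it gives
$$\mathrm{Law}^\mu(\omega\mid\mathcal F_t,Z_t,A_t)=K_t(\cdot\mid\kappa_t(X_t),C_t,\eta_t(X_t),Z_t).$$
Given $(\mathcal F_t,Z_t,A_t)$, the pair $(S_{t+1},O_{t+1})$ is independent of $\omega$. Conditioning on it as well proves (1) at time $t+1$.

By (1), the conditional law of $(Z_t,A_t)$ given $\mathcal F_t$ under $\mu$ is the image of $\kappa_t(X_t)$ under $(\zeta,a)$. This is also its conditional law under $v$. Both systems use the same initial law and the same kernel for $(S_{t+1},O_{t+1})$. By induction their finite-dimensional laws agree, and so do their trajectory laws. ∎

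**Lemma 5.** *In every model, each member of $M_1(\mathcal V)$ has the trajectory law of a member of $M_1(\mathcal U_{\rm pure})$.*

*Proof.* Pass to a Borel version. By (F1), generate $L_t$ from $(\omega,X_t)$ and an independent uniform variable $R_t$. The table $Z_t$ is a Borel function of $(\omega,X_t,L_t)$. By induction, $X_t$ is a Borel function of $(\omega,R_{1:t-1},C_t)$, and $L_t=e_t(\omega,R_{1:t},C_t)$ for a Borel map $e_t$.

Take $(\omega,R_1,R_2,\dots)$ as the seed, and let agent $n$ play $g^n_t(e_t(\omega,R_{1:t},C_t),Y^n_t)$. The actions agree pathwise. ∎

**Lemma 6.** *Theorem 1(C) holds.*

*Proof.* Let $\mathcal O^0$ be countable, and suppose the rules before time $t$ have been made Borel. As in Lemma 5, $X_t=x_t(R_{1:t-1},C_t)$ for a Borel map $x_t$. In every model, for every Borel set $D$,
$$\mathbb P(X_t\in D)\le\sum_{c\in\mathcal C_t}\mathbb P\big(x_t(R_{1:t-1},c)\in D\big).$$
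The right side does not depend on the model. A positively weighted average of its terms is therefore one probability measure that dominates the law of $X_t$ in all models. Choose Borel versions of $(v_t,\eta_t)$ under this measure, and continue by induction.

For the counterexample, take two agents with actions $\{0,1\}$. Let $\mathcal O^0=\mathcal O^1=[0,1]$ and let $\mathcal O^2$ be a singleton, so that $\mathcal Y_1$ is identified with $[0,1]$. Let $D\subseteq[0,1]^2$ be a Borel set whose first projection is not Borel [12, Appendix B]. With a fair bit $\omega$, set
$$A_1^1=\omega\,\mathbf 1_D(O_1^0,O_1^1),\qquad A^2_2=\omega,$$
and let all other actions be $0$. Let $\mathcal J_{c,y}$ be the model whose observations are constantly $(c,y)$.

Suppose that a Borel policy matches this mixture in all models. The set
$$\{c:(c,\eta_{1,k}(c))\in D\text{ for some }k\}$$
is a Borel subset of the projection of $D$. Choose $c$ in the projection but outside this set.

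In $\mathcal J_{c,\eta_{1,k}(c)}$, the first joint-action is $(0,0)$ almost surely. Hence, under $v_1(c)$, every entry of $Z_1$ is almost surely $(0,0)$.

Now choose $y$ with $(c,y)\in D$. In $\mathcal J_{c,y}$, both $X_2$ and $Y^2_2$ are almost surely constant. Thus $A_2^2$ is independent of $A^1_1$. Under the mixture they are the same fair bit, which is a contradiction. ∎

## V. Coordinators with Finite Memory

### A. System Model

In this section $q=|\mathcal A|$ is finite.

**Definition 3.** An *$m$-state coordinator* has labels as in Definition 2 and a memory $M_t\in[m]$, with $M_0$ fixed. At time $t$ she draws $(L_t,M_t)$ from a Borel kernel given $(C_t,M_{t-1})$, and issues the prescription labeled $L_t$.

She has free access to the whole common history and to unlimited fresh randomness. The agents keep their whole private histories. Only her memory of her own past choices is limited.

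A mixture of at most $m$ behavioral profiles, and in particular of at most $m$ pure profiles, is such a coordinator. She stores the index of the profile, and uses (F1) to supply the agents' randomizations at each step.

### B. Quantitative Results

Put
$$\rho(m)=\sum_{t\le T}\alpha^{t-1}\min\left\{1,\sqrt{q^t/m}\right\}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for every $m\ge1$.*

*(A) For every model, joint mixture $\mu$ and pair $(T,\alpha)$, some uniform mixture $\hat\mu$ of $m$ pure profiles satisfies $\mathrm{dist}(\mu,\hat\mu)\le\rho(m)$.*

*(B) Suppose that at least two agents have two or more actions. There are a model with finite state and observation spaces, and a joint mixture $\mu$, such that every $m$-state coordinator $\pi$ satisfies*
$$\Delta_t(\mu,\pi)\ge\frac{c_0}{q^2}\min\left\{1,\sqrt{q^t/m}\right\}\qquad\text{for all }t\ge2.$$

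*Proof.* Lemmas 1 and 2, with $\Delta_t\le1$, give $\mathbb E\,\mathrm{dist}(\mu,\hat\mu)\le\rho(m)$. This proves (A). Part (B) is Lemma 8 below. ∎

**Corollary 1.** *Fix action spaces as in Theorem 2(B), and let $T\ge2$. Consider approximation by mixtures of at most $m$ pure profiles, by mixtures of at most $m$ behavioral profiles, or by $m$-state coordinators. In each case, the optimal error in the worst case over observation spaces, models and mixtures is $\Theta(\rho(m))$.*

*For $T=\infty$, the least $m$ that guarantees error at most $\varepsilon$ satisfies, as $\varepsilon\to0$,*
$$m\asymp\begin{cases}\varepsilon^{-2},&\alpha^2q<1,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&\alpha^2q=1,\\ \varepsilon^{-\log q/\log(1/\alpha)},&\alpha^2q>1.\end{cases}$$
*The implied constants depend only on $q$ and $\alpha$.*

*Proof.* The first term of $\rho(m)$ is at most $1/\alpha$ times the second. By Theorem 2, the worst-case error therefore lies between $c_0\alpha\rho(m)/(2q^2)$ and $\rho(m)$.

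For $T=\infty$ and $m\ge2$, split the sum at $t=\lceil\log_qm\rceil$. In the three cases, $\rho(m)$ has order $m^{-1/2}$, $m^{-1/2}\log m$ and $m^{-\log(1/\alpha)/\log q}$. Inverting these rates gives the claim. ∎

The lower bound needs a geometric lemma. Its proof counts sign patterns, a method used for rank lower bounds in [17], while allowing a perturbation of small Gaussian width.

**Lemma 7.** *There is an absolute $\delta\in(0,1)$ with the following property. Let $d\ge16$ and $s\ge1/(4\sqrt d)$. Let $V\subseteq\mathbb R^d$ be a subspace of dimension at most $\delta d$. Let $\chi$ be a random vector with $\mathbb E\|\chi\|_2\le\delta\sqrt d$, and put*
$$\mathcal K=\{\mathbb E[\psi\chi]:\psi\text{ is a random variable with }|\psi|\le1\}.$$
*If $B$ is uniform on $\{\pm1\}^d$, then*
$$\mathbb E\inf_{r\in V+\mathcal K}\frac1d\|sB-r\|_1\ge\frac s{16}.$$

*Proof.* For an independent standard Gaussian vector $G$,
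$$\mathbb E\sup_{z\in\mathcal K}\langle G,z\rangle\le\mathbb E|\langle G,\chi\rangle|\le\delta\sqrt d.$$
By (F5), $\mathcal K$ is covered by at most $\exp((32C_0\delta)^2d)$ Euclidean balls of radius $1/32$.

Fix a center $z$. The sets $\{i:z_i+v_i>0\}$, $v\in V$, form a family of VC dimension at most $\dim V$. Indeed, any larger set of coordinates supports a nonzero vector $a\perp V$. If that set were shattered, the patterns $\{a_i>0\}$ and $\{a_i<0\}$ would give $\langle a,z\rangle\ge0$ and $\langle a,z\rangle\le0$, with at least one inequality strict.

By (F6), all centers together produce at most $\exp((32C_0\delta)^2d)\,(e/\delta)^{\delta d}$ sign patterns, where zero is counted as negative. Choose $\delta$ so small that this is at most $e^{d/16}$.

By Hoeffding's inequality, $B$ is within Hamming distance $d/4$ of a given pattern with probability at most $e^{-d/8}$. So, with probability at least $1-e^{-d/16}\ge1/2$, we have $\|sB-z-v\|_1\ge sd/4$ for every center $z$ and every $v\in V$. Moving from a center to a point of its ball changes this norm by at most $\sqrt d/32\le sd/8$. On this event the infimum is at least $s/8$. ∎

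**Lemma 8.** *Theorem 2(B) holds.*

*Proof.* The construction combines two tasks. A rare audit forces the coordinator's memory to determine the past joint-actions. This leaves about $m/q^{t-1}$ states for each action history, too few to reproduce a weak correlation between two agents. That correlation is the one in the majority random access code [18].

*Step 1: the model.* Let agents 1 and 2 each have at least two actions, so $q\ge4$. Identify each of their action sets with a set $\{\pm1,\dots,\pm k\}$, with $0$ added if its size is odd. We take $\mathrm{sgn}(0)=0$.

Let $\ell$ be the least positive integer with $q^\ell\ge m$, so that $q^\ell\le qm$. With $\delta$ from Lemma 7, put
$$\Lambda=\lceil8q^2/\delta\rceil,\qquad d_t=\Lambda q^{\ell-t},\qquad\epsilon_t=d_t^{-1/2}\qquad(t\le\ell).$$
Then $\sum_t\epsilon_t\le2/\sqrt\Lambda\le1/2$. Nature draws the following independently:

- a *mode*, equally likely to be on or off;
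- for $t\le\ell$, a uniform index $I_t\in[d_t]$, a uniform vector $B_t\in\{\pm1\}^{d_t}$ and a uniform function $F_t:\mathcal A^{t-1}\to\{\pm1\}$;
- an audit time $\tau\in[\ell]\cup\{\infty\}$ with $\mathbb P(\tau=t)=\epsilon_t$ for $t\le \ell$.

Agent 1 privately observes the mode at time 1, and $I_t$ at time $t\le\ell$. For $t\le\ell$, the common observation at time $t+1$ is $B_t$ if $\tau>t$, and $(\text{audit},I_{1:t-1},F_t)$ if $\tau=t$. All other observations are blank.

The state holds Nature's variables and a clock stopped at $\ell+2$. This is a finite, time-homogeneous model in which actions do not affect observations.

*Step 2: the mixture.* The seed consists of independent uniform variables $U_t\in\mathcal A$ for $t\le\ell+1$, uniform vectors $\xi_t\in\{\pm1\}^{d_t}$ for $t\le\ell$, and fair tie-breaking signs. Let $\sigma_t\in\{\pm1\}$ be the sign of $\langle B_t,\xi_t\rangle$, with ties so broken. The *nominal actions* $\bar A_t$ agree with $U_t$, except that
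$$\bar A^1_t=|U^1_t|\,\xi_t(I_t),\qquad\bar A^2_{t+1}=|U^2_{t+1}|\,\sigma_t\qquad(t\le\ell).$$

At times $t\le\min\{\tau,\ell+1\}$ the team plays $\bar A_t$, except that agent 1 always plays $+1$ if the mode is off. If $\tau$ is finite, then at time $\tau+1$, in either mode, agents 1 and 2 both play $F_\tau(\bar A_{1:\tau-1})$. They can compute this from the seed and the common history. All remaining actions are fixed constants. This defines $\mu\in M_1(\mathcal U_{\rm pure})$.

By symmetry, $\mathbb E[\xi_t(i)\sigma_t\mid B_t]=\iota_tB_t(i)$, where $\iota_t=\mathbb E|\sum_i\xi_t(i)|/d_t$. This sum has second moment $d_t$ and fourth moment at most $3d_t^2$. Hölder's inequality therefore gives $\epsilon_t/\sqrt3\le\iota_t\le\epsilon_t$.

Given Nature's variables, the pairs $(\bar A_t^1,\bar A^2_{t+1})$ and the remaining nominal coordinates are mutually independent. Each single coordinate is uniform, and the pair takes the value $(a,a')$ with probability
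$$\frac{1+\iota_tB_t(I_t)\,\mathrm{sgn}(a)\,\mathrm{sgn}(a')}{|\mathcal A^1||\mathcal A^2|}.$$

Fix $t\le\ell$, and put $d=d_t$ and $D=(I_{1:t-1},B_{1:t-1})$. For $w\in\mathcal A^{t-1}$, let $p(w)=\mathbb P(\bar A_{1:t-1}=w\mid D)$. The preceding formula gives
$$0<p(w)\le q^{1-t}\prod_j(1+\epsilon_j)\le2q^{1-t},\tag{2}$$
and
$$\mathbb E\big[\mathbf 1\{\bar A_{1:t-1}=w\}\,\mathrm{sgn}(\bar A^1_t)\,\mathrm{sgn}(\bar A^2_{t+1})\mid D,B_t,I_t=i\big]=p(w)\,s\,B_t(i),\tag{3}$$
where
$$s=\iota_t\,\mathbb P(U_t^1\ne0)\,\mathbb P(U^2_{t+1}\ne0)\ge\frac{4\epsilon_t}{9\sqrt3}\ge\frac{\epsilon_t}4.$$

*Step 3: the memory determines the past actions.* Fix an $m$-state coordinator $\pi$, write $\Delta=\Delta_{t+1}(\mu,\pi)$, and suppose that
$$\Delta\le\delta\epsilon_t/32.\tag{4}$$

On $\{\tau\ge t\}$, the common history up to time $t$ consists of $B_{1:t-1}$. Run the coordinator on this history to obtain $L_{1:t}$ and $M=M_t$. The same run can be used for both modes, and for both continuations $\tau=t$ and $\tau>t$. The triple $(D,L_{1:t},M)$ is independent of $(I_t,B_t,F_t)$. Let $W$ be the sequence $A_{1:t-1}$ that this run produces in mode on.

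Continue the run with an audit. Agent 2 does not observe the mode, so her actions are the same in both modes. Let $\beta$ be the sign of the action that $\Gamma^1_{t+1}$ assigns to the private history with mode off, indices $I_{1:t}$, and all past actions equal to $+1$. If $\beta\ne F_t(W)$, then at least one of the following occurs:

1. In mode on, $A^2_{t+1}\ne F_t(A_{1:t-1})$.
2. In mode off, either $A^1_{1:t}$ is not identically $+1$, or $A^1_{t+1}\ne A^2_{t+1}$.

On $\{\tau=t\}$, these are disjoint events determined by $(H_{t+1},A_{t+1})$, and both have probability zero under $\mu$. Each mode occurs together with $\tau=t$ with probability $\epsilon_t/2$. Hence
$$\mathbb P(\beta\ne F_t(W))\le2\Delta/\epsilon_t.$$

Given $(D,M)$, the variable $W$ is independent of $(I_t,F_t,L_{t+1})$, and hence of $(F_t,\beta)$. Put $h(w)=\mathbb P(W=w\mid D,M)$. The values of $F_t$ are independent fair signs, independent of $(D,M)$. Therefore
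$$1-\frac{4\Delta}{\epsilon_t}\le\mathbb E[\beta F_t(W)]\le\mathbb E\Big|\sum_wh(w)F_t(w)\Big|\le\Big(\mathbb E\sum_wh(w)^2\Big)^{1/2}\le\big(\mathbb E\max_wh(w)\big)^{1/2}.$$
Let $\hat W=\hat w(D,M)$ maximize $h$. Squaring and using (4) gives
$$\mathbb P(W\ne\hat W)\le8\Delta/\epsilon_t\le\delta/4.\tag{5}$$

*Step 4: too few states remain.* Now continue the run with $\tau>t$ and mode on. This event has probability at least $1/4$. Define $r_w\in\mathbb R^d$ by
$$r_w(i)=\mathbb E\big[\mathbf 1\{W=w\}\,\mathrm{sgn}(A_t^1)\,\mathrm{sgn}(A^2_{t+1})\mid D,B_t,I_t=i\big].$$
The observations have the same law under $\mu$ and $\pi$. So $2\Delta$ is the expected $\ell_1$ distance between the two conditional laws of $A_{1:t+1}$ given $O_{1:t+1}$. Restricting to our event and using (3), we get
$$\mathbb E\sum_w\frac1d\big\|r_w-p(w)sB_t\big\|_1\le8\Delta.\tag{6}$$

Condition on $D$. Let $\chi(i)$ be the sign of agent 1's action at time $t$ when $I_t=i$. The vector $\chi\in[-1,1]^d$ is determined by $(D,L_{1:t})$. So is $J=A_t^2$.

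Agent 2's private history at time $t+1$ is determined by $(W,J)$. Given the run and $B_t=b$, the conditional mean of $\mathrm{sgn}(A^2_{t+1})$ is therefore some number $\varphi_b(M,W,J)\in[-1,1]$, which does not depend on $I_t$. Thus, when $B_t=b$,
$$r_w=\mathbb E\big[\mathbf 1\{W=w\}\,\varphi_b(M,w,J)\,\chi\mid D\big].\tag{7}$$

Let $m(w)$ be the number of states $k\in[m]$ with $\hat w(D,k)=w$, so that $\sum_wm(w)=m$. Let $e(w)=\mathbb P(W=w\ne\hat W\mid D)$. Split (7) according to whether $\hat W=w$.

The part with $\hat W=w$ lies in the span $V_w$ of the vectors
$$\mathbb E[\mathbf 1\{W=w,\,M=k,\,J=j\}\,\chi\mid D],\qquad\hat w(D,k)=w,\quad j\in\mathcal A^2.$$
Hence $\dim V_w\le q\,m(w)$.

The other part, divided by $p(w)$, lies in the set $\mathcal K_w$ that Lemma 7 associates with the vector $\chi\mathbf 1\{W=w\ne\hat W\}/p(w)$. This vector has conditional mean Euclidean norm at most $\sqrt d\,e(w)/p(w)$. Neither $V_w$ nor $\mathcal K_w$ depends on $B_t$.

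Call $w$ *good* for $D$ if $q\,m(w)\le\delta d$ and $e(w)\le\delta p(w)$. By (2), the total $p$-mass that fails the first condition is at most
$$\sum_wp(w)\frac{q\,m(w)}{\delta d}\le\frac{2q^{2-t}m}{\delta\Lambda q^{\ell-t}}\le\frac14.$$
By (5), the expected $p$-mass that fails the second is at most $\mathbb E\sum_we(w)/\delta\le1/4$. The good sequences therefore have expected $p$-mass at least $1/2$.

For each good $w$, Lemma 7 applies to $r_w/p(w)\in V_w+\mathcal K_w$. Together with (6), it gives $8\Delta\ge s/32\ge\epsilon_t/128$. Whether or not (4) holds, we conclude that
$$\Delta_{t+1}(\mu,\pi)\ge c_1\epsilon_t\quad(1\le t\le\ell),\qquad c_1=\min\{\delta/32,\,1/1024\}.$$

*Step 5: all times.* Since $q^\ell\le qm$ and $\Lambda\le9q^2/\delta$,
$$\epsilon_t\ge\frac{\sqrt\delta}{3q^2}\sqrt{q^{t+1}/m}.$$
This covers the times $2,\dots,\ell+1$. At later times, monotonicity gives $\Delta_t\ge c_1\epsilon_\ell\ge c_1\sqrt\delta/(3q)$. The lemma follows with $c_0=c_1\sqrt\delta/3$. ∎

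**Remark 2.** The lower bound concerns the whole occupation measure, which is the object compared in [1]. It makes no claim about matching a fixed finite list of costs. We have not optimized the factor $q^{-2}$.

## VI. Conclusion

We compared joint mixtures of decentralized policy-profiles with coordination policies and showed the following. *i)* On standard Borel observation and action spaces they induce the same trajectory laws, through a conversion that does not depend on the model (Theorem 1). *ii)* With finite actions, $m$ pure profiles approximate any joint mixture as well, in worst-case order, as the best $m$-state coordinator (Theorem 2). *iii)* Under discounting, the optimal memory rate changes at $\alpha^2|\mathcal A|=1$, where a logarithmic factor is necessary (Corollary 1).
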